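\documentclass[11pt]{amsart}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\dom}{\Omega}
\newcommand{\bdry}{\partial\Omega}
\newcommand{\mtil}{\tilde{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Lgam}{L^{\ast}_{\gamma}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}

\title[A short proof of the consistent CutPINN bound]{A Short Proof of the A Priori Bound for Consistent CutPINNs for Convection-Diffusion Equations}
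\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Singh's a priori $H^1$ error bound for the
$L^\gamma$ consistent PINN loss on curved planar domains. The interior
residual is estimated by comparing its value at each point with the samples
in a surrounding disc. The boundary residual is estimated by a discrete
Fourier transform. Piecewise polynomial interpolation, cut cells and the
chord-arc lemma are not needed, and only textbook results are quoted. The
proof covers all $\gamma\in(1,2]$ and the whole range of Besov smoothness.
It applies to grid points and, with high probability and for all trial
functions at once, to random interior points.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

Consider the Dirichlet problem
\begin{equation}\label{eq:cdr}
 \Lop u:=-\eps\Delta u+\bb\cdot\nabla u+c\,u=f\quad\text{in }\dom,
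 \qquad u=g\quad\text{on }\bdry,
\end{equation}
in a curved domain $\dom\subset\R^2$. A physics-informed neural network
(PINN) \cite{raissi} approximates $u$ by a function $v$ whose residuals
$f-\Lop v$ and $g-v$ are small at finitely many points. An error analysis
must pass from these point values to $\norm{u-v}_{H^1(\dom)}$.
Singh \cite[Theorem~4.5]{singh-cd} does so for a loss that combines a
discrete $L^\gamma$ norm in the interior with a discrete $H^{1/2}$ norm on
the boundary. Our purpose is to prove that theorem by more elementary means.

\subsection{Prior work}

Three lines of work are relevant.

\textbf{Consistent losses on flat domains:}
The loss is due to Bonito, DeVore, Petrova and Siegel \cite{bonito}, who
treat the Poisson equation on a cube. They compare discrete and continuous
norms on piecewise polynomials, and transfer the comparison to Besov classes
by interpolation. The plan of combining a stability estimate with one
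comparison for each residual is theirs, and we keep it.

\textbf{Consistent losses on curved cut domains:}
The proof in \cite{singh-cd}, the only one we know of, has two substantial
parts. For the boundary it quotes \cite[Theorem~3]{singh-ell}. That result
rests on a chord-arc lemma, on a case analysis over pairs of cells for
piecewise polynomials, and on $H^{1/2}$ interpolation estimates from
\cite{bonito}. For the interior, \cite[Proposition~4.2]{singh-cd}
interpolates on a bounding box and accounts separately for the cells cut by
$\bdry$. Both parts are two-sided comparisons.

\textbf{Sampling inequalities and aliasing:}
Bounds for a norm by point values plus a smoothness term are known as
sampling inequalities \cite{nww,madych,alt}. Our interior estimate is a
first-order inequality of this kind, which we prove directly. Random points
are studied in depth in \cite{ks}. Counting them in small cells is a standard
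device, used for least-squares PDE solvers in \cite[Appendix~B.3]{msz}. On
the boundary we use the aliasing argument familiar from trigonometric
interpolation, as in \cite{kress-sloan}. The Fourier diagonalisation of
discrete $H^{1/2}$ energies on a circle is also classical; see
\cite[Section~7.2]{wa} for a recent use. We claim no novelty for these tools,
only for the proof assembled from them.

\subsection{Contributions}

The argument rests on three simplifications.
\begin{enumerate}
\item \textbf{No interpolant and no cut cells.}
Only upper bounds for the continuous norms are needed, and the interior
exponent in the theorem never exceeds $1/2$. One derivative therefore
suffices, and the interior estimate follows from Morrey's inequality and
Fubini's theorem.

\item \textbf{No chord-arc lemma.}
The discrete boundary norm has to be bounded only from below, and for this it
is enough that a chord is no longer than its arc. The resulting sum is
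invariant under cyclic shifts, so Parseval's identity applies.

\item \textbf{One argument for grid and random points.}
The interior estimate uses only a lower bound for the number of points in
small discs. The theorem in \cite{singh-cd} is stated for random points,
while its proof uses a grid (see \cite[Remark~4.3]{singh-cd}). We obtain both
cases.
\end{enumerate}

\subsection{Outline}

Sections~\ref{sec:formulation} and~\ref{sec:loss} fix the setting and list
the textbook facts we use. Section~\ref{sec:analysis} contains the proof,
ending with Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} records what
else the argument gives.

\section{Problem Formulation}\label{sec:formulation}

This section and the next reproduce the setting of \cite{singh-cd}.

\subsection{The equation on a cut domain}\label{sec:pde}

The domain $\dom=\{\varphi<0\}\subset\R^2$ is bounded, and $\bdry$ is a
simple closed $C^2$ curve of length $L$ with arc-length parametrisation
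$\chi$. We assume $\eps>0$, $\bb\in C^1(\bar\dom;\R^2)$,
$0\le c\in L^\infty(\dom)$ and $c-\frac12\nabla\cdot\bb\ge\kappa_0>0$, and we
denote by $u\in H^1(\dom)$ the weak solution of \eqref{eq:cdr}. We fix
\[
 \gamma\in(1,2],\qquad \bar s>2/\gamma,\qquad
 q:=\frac{\gamma}{\gamma-1}\ge2,\qquad
 \sigma:=\min\Bigl(\bar s-1,\frac1\gamma\Bigr)\in(0,1).
\]
Constants $C$ may depend on $\dom$, $\norm{\bb}_\infty$, $\norm{c}_\infty$,
$\bar s$, $\gamma$, and on the box $Q$ or the number $\beta$ introduced
below. They do not depend on $\eps$, $f$, $g$, $v$ or the numbers of points.

\subsection{Collocation data}\label{sec:collocation}

The interior set $X=\{\bx_1,\dots,\bx_{\mtil}\}\subset\dom$ is of one of two
types.
\begin{itemize}
\item \emph{Grid points:} $X$ consists of the nodes in $\dom$ of a uniform
$(M+1)\times(M+1)$ grid, $M\ge1$, on a fixed closed box $Q\supset\dom$.
\item \emph{Random points:} the $\bx_i$ are independent and uniform in
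$\dom$, as produced by rejection sampling. In this case we fix any $\beta>0$;
the failure probability will be $\mtil^{-\beta}$.
\end{itemize}
The boundary set $Z$ consists of the $m=\lfloor\sqrt{\mtil}\rfloor$ points
$\bz_j=\chi(jL/m)$, with $j$ taken modulo $m$.

\subsection{Discrete boundary norm}

For a continuous real function $r$ on $\bdry$, put $r_j=r(\bz_j)$ and
\[
 \norm{r}_\ast^2:=\frac Lm\sum_j r_j^2+|r|_\ast^2,\qquad
 |r|_\ast^2:=\frac1{m^2}\sum_{i\ne j}\frac{(r_i-r_j)^2}{|\bz_i-\bz_j|^2}.
\]
We describe the continuous norms by Fourier series in arc length:
\[
 \hat r_k:=\int_0^1 r(\chi(Lt))\,e^{-2\pi\mathrm{i}kt}\,dt,\qquad
 \norm{r}_{H^s(\bdry)}^2:=\sum_{k\in\Z}(1+|k|)^{2s}|\hat r_k|^2,
 \qquad s\in\{\tfrac12,\tfrac32\}.
\]

\section{The Consistent CutPINN Loss}\label{sec:loss}

\subsection{The loss and the model classes}

\begin{definition}
With $\norm{w}_{X,\gamma}:=\bigl(\mtil^{-1}\sum_i|w(\bx_i)|^\gamma\bigr)^{1/\gamma}$,
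the loss of a trial function $v$ is
\[
 \Lgam(v):=\norm{f-\Lop v}_{X,\gamma}^2+\norm{g-v}_\ast^2 .
\]
\end{definition}

The interior model space is $B:=B^{\bar s}_\gamma(L^\gamma(\dom))$. The
boundary model space is that of \cite[Theorem~4.1]{singh-cd}, and we keep the
notation used there:
\[
 \norm{r}_{\Tr(B)}:=\inf\bigl\{\norm{G}_{B^{\bar s}_\infty(L^2(\dom))}:\Tr G=r\bigr\},
 \qquad
 \norm{v}_U:=\max\bigl\{\norm{\Lop v}_B,\norm{\Tr v}_{\Tr(B)}\bigr\}.
\]
Besov norms are defined by moduli of smoothness, as in \cite{bonito}.
Elements of both model spaces have continuous representatives, and point
values refer to these.

\subsection{Textbook facts}

We use the following results, none of which involves collocation points.
Write $D(\bx,h)$ for the closed disc with centre $\bx$ and radius $h$.

\begin{itemize}
\item[(F1)] \emph{Sobolev's inequality} \cite[Lemmas~7.12 and~7.14]{gt}.
For $z\in H^1_0(\dom)$ and $q\ge2$,
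$\norm{z}_{L^q}\le C\sqrt q\,\norm{\nabla z}_{L^2}$, where $C$ depends only
on $\dom$.

\item[(F2)] \emph{Morrey's inequality} \cite[Lemmas~7.12 and~7.16]{gt}.
For $p>2$, $w\in W^{1,p}(\R^2)$ and a disc $D$ of radius $h$,
$\operatorname{osc}_D w\le C_p\,h\,\bigl(h^{-2}\int_D|\nabla w|^p\bigr)^{1/p}$.

\item[(F3)] \emph{The trace theorem} \cite[Theorem~3.37]{mclean}.
The map $\Tr:H^k(\dom)\to H^{k-1/2}(\bdry)$ is bounded and has a bounded
right inverse for $k=1,2$.

\item[(F4)] \emph{Besov extension and embedding} \cite{ds},
\cite[Chapter~6]{bl}. Fix $p>2$ with $1-2/p<\bar s-2/\gamma$. Every $w\in B$
has an extension with $\norm{w}_{W^{1,p}(\R^2)}\le C\norm{w}_B$.

\item[(F5)] \emph{Real interpolation} \cite{ds}, \cite[Chapter~6]{bl}.
We have
$B^{\bar s}_\infty(L^2(\dom))\subset B^{1+\sigma}_\infty(L^2(\dom))=(H^1(\dom),H^2(\dom))_{\sigma,\infty}$.
Thus, for each $N\ge\frac12$, any $G$ in the first space splits as $G_0+G_1$
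with
\[
 \norm{G_0}_{H^1}+N^{-1}\norm{G_1}_{H^2}
 \le CN^{-\sigma}\norm{G}_{B^{\bar s}_\infty(L^2)}.
\]
\end{itemize}

If $\bar s>2$, then $p$ and these constants can be chosen independently of
$\gamma$. For (F4), use H\"older's inequality to embed $B$ in
$B^{\bar s}_\infty(L^1(\dom))$, and take $1-2/p<\bar s-2$. For (F5), take
$G_0=0$.

\section{Error Analysis}\label{sec:analysis}

Section~\ref{sec:stability} bounds the error by continuous norms of the two
residuals. Sections~\ref{sec:boundary} and~\ref{sec:interior} bound these
norms by point values, and Section~\ref{sec:main} collects the estimates.

\subsection{Continuous stability}\label{sec:stability}

We begin with the usual energy estimate; compare \cite{rst}.

\begin{proposition}\label{prop:stability}
If $v\in H^1(\dom)$ and $\Delta v\in C(\bar\dom)$, then
\[
 \norm{u-v}_{H^1(\dom)}\le C(1+\eps^{-1})
 \bigl[\sqrt q\,\norm{f-\Lop v}_{L^\gamma(\dom)}+\norm{g-v}_{H^{1/2}(\bdry)}\bigr].
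\]
\end{proposition}

\begin{proof}
By (F3), choose $E$ with trace $g-v$ and
$\norm{E}_{H^1}\le C\norm{g-v}_{H^{1/2}}$. Then $z:=u-v-E\in H^1_0(\dom)$.
Let $a(y,z):=\int_\dom\eps\nabla y\cdot\nabla z+(\bb\cdot\nabla y+cy)z$.
Integration by parts and $c-\frac12\nabla\cdot\bb\ge0$ give
\[
 \eps\norm{\nabla z}_{L^2}^2\le a(z,z)=\int_\dom(f-\Lop v)z-a(E,z)
 \le\norm{f-\Lop v}_{L^\gamma}\norm{z}_{L^q}+C(1+\eps)\norm{E}_{H^1}\norm{z}_{H^1}.
\]
Apply (F1) and Poincar\'e's inequality, and divide by $\eps\norm{z}_{H^1}$.
Since $u-v=z+E$, the claim follows.
\end{proof}

\subsection{Discrete boundary comparison}\label{sec:boundary}

The samples control the frequencies below $m/2$, up to aliasing, and
smoothness controls the rest.

\begin{proposition}\label{prop:boundary}
For every $m\ge1$ and every $r$ with $\norm{r}_{\Tr(B)}<\infty$,
\[
 \norm{r}_{H^{1/2}(\bdry)}\le C\norm{r}_\ast+Cm^{-\sigma}\norm{r}_{\Tr(B)}.
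\]
\end{proposition}

\begin{proof}
Let $K:=\{k\in\Z:|k|<m/2\}$. Its complement is the disjoint union of the
blocks $I_N:=\{n\in\Z:N\le|n|<2N\}$ with $N=m/2,\,m,\,2m,\dots$. Sums over
$N$ below run over these values.

\smallskip\noindent\textbf{Step 1: High frequencies.}
Put $A_N:=\bigl(N\sum_{n\in I_N}|\hat r_n|^2\bigr)^{1/2}$. If $r=\Tr G$ and
$G=G_0+G_1$, then
$A_N\le\norm{\Tr G_0}_{H^{1/2}}+N^{-1}\norm{\Tr G_1}_{H^{3/2}}$. Hence (F3)
and (F5) give
\begin{equation}\label{eq:blocks}
 A_N\le CN^{-\sigma}\norm{r}_{\Tr(B)},\qquad\text{so that}\qquad
 \sum_N A_N\le Cm^{-\sigma}\norm{r}_{\Tr(B)}.
\end{equation}
Since $\sum_{n\in I_N}|\hat r_n|\le2A_N$, the Fourier series of $r$ converges
absolutely. The discrete Fourier coefficients are therefore
\[
 \tilde r_k:=\frac1m\sum_j r_j\,e^{-2\pi\mathrm{i}jk/m}
 =\sum_{n\equiv k\ (\mathrm{mod}\ m)}\hat r_n .
\]

\smallskip\noindent\textbf{Step 2: The discrete norm.}
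A chord is no longer than its arc, so $|\bz_{j+l}-\bz_j|\le lL/m$ for
$1\le l<m$. By the discrete Parseval identity,
\[
 L^2|r|_\ast^2\ge\sum_{l=1}^{m-1}\frac1{l^2}\sum_j(r_{j+l}-r_j)^2
 \ge4m\sum_{k\in K}|\tilde r_k|^2\sum_{l=1}^{m-1}\frac{\sin^2(\pi kl/m)}{l^2}.
\]
For $0\ne k\in K$, keep only the terms with $l\le m/(2|k|)$. There are at
least $m/(4|k|)$ of them, and each is at least $(2k/m)^2$. So the inner sum
is at least $|k|/m$. Parseval's identity also gives
$\sum_{k\in K}|\tilde r_k|^2\le m^{-1}\sum_jr_j^2$, and therefore
\begin{equation}\label{eq:low}
 \sum_{k\in K}(1+|k|)\,|\tilde r_k|^2\le C\norm{r}_\ast^2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: Aliasing.}
For $k\in K$ we have
$\tilde r_k-\hat r_k=\sum_N\sum_{n\in I_N,\,n\equiv k}\hat r_n$. A residue
class modulo $m$ meets $I_N$ in at most $4N/m$ points. Also, $1+|k|\le m$ on
$K$ and $1+|n|\le4N$ on $I_N$. Using Cauchy--Schwarz for the first
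inequality, we get
\[
 \sum_{k\in K}(1+|k|)\Bigl|\sum_{n\in I_N,\,n\equiv k}\hat r_n\Bigr|^2\le4A_N^2,
 \qquad
 \sum_{n\in I_N}(1+|n|)\,|\hat r_n|^2\le4A_N^2 .
\]
By the triangle inequality in $\ell^2$ with weight $1+|k|$,
\[
 \norm{r}_{H^{1/2}(\bdry)}\le
 \Bigl(\sum_{k\in K}(1+|k|)\,|\tilde r_k|^2\Bigr)^{1/2}+4\sum_NA_N .
\]
Now insert \eqref{eq:blocks} and \eqref{eq:low}.
\end{proof}

\subsection{Discrete interior comparison}\label{sec:interior}

For $h,\lambda>0$, call $X$ \emph{$(h,\lambda)$-dense} if every disc
$D(\bx,h)$ with $\bx\in\dom$ contains at least $\lambda\mtil h^2$ of the
points $\bx_i$.

\begin{proposition}\label{prop:interior}
If $X$ is $(h,\lambda)$-dense, then every $w\in B$ satisfies
\[
 \norm{w}_{L^\gamma(\dom)}\le(\pi/\lambda)^{1/\gamma}\norm{w}_{X,\gamma}+Ch\norm{w}_B .
\]
\end{proposition}

\begin{proof}
Extend $w$ by (F4). For $\bx\in\dom$, compare $w(\bx)$ with the sample of
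least modulus in $D(\bx,h)$. By density and (F2),
\[
 |w(\bx)|\le
 \Bigl(\frac1{\lambda\mtil h^2}\sum_{\bx_i\in D(\bx,h)}|w(\bx_i)|^\gamma\Bigr)^{1/\gamma}
 +Ch\Bigl(\frac1{h^2}\int_{D(\bx,h)}|\nabla w|^p\Bigr)^{1/p}.
\]
A given point lies in $D(\bx,h)$ for a set of centres $\bx$ of area
$\pi h^2$. By Fubini's theorem, the first term has $L^\gamma(\dom)$ norm at
most $(\pi/\lambda)^{1/\gamma}\norm{w}_{X,\gamma}$, and the second has
$L^p(\dom)$ norm at most $Ch\norm{\nabla w}_{L^p(\R^2)}\le Ch\norm{w}_B$.
Since $\gamma<p$ and $\dom$ is bounded, this proves the claim.
\end{proof}

It remains to check that the collocation sets are dense.

\begin{lemma}\label{lem:dense}
There is $\lambda>0$, depending only on $\dom$ and $Q$, with the following
properties.
\begin{enumerate}
\item[(a)] Grid points are $(h,\lambda)$-dense for some $h\le C\mtil^{-1/2}$.
\item[(b)] With probability at least $1-\mtil^{-\beta}$, random points are
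$(h,\lambda)$-dense for some $h\le C(\log(2\mtil)/\mtil)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=\operatorname{diam}\dom$. Every $X$ is $(d,d^{-2})$-dense, so we may
assume that the radius $h$ chosen below is at most $d$. By the interior cone
property of $\dom$, there is $\theta>0$ such that $\dom\cap D(\bx,h)$
contains a closed disc of radius $2\theta h$ whenever $\bx\in\dom$ and
$h\le d$.

(a) Let $\ell$ be the longer side of $Q$. Every point of $Q$ is within
$\ell/M\le2\ell\mtil^{-1/2}$ of a node, because $\mtil\le4M^2$. Take
$h=\ell\mtil^{-1/2}/\theta$. Then $\dom\cap D(\bx,h)$ contains a node, and
$1=(\theta/\ell)^2\mtil h^2$.

(b) Define $h$ by
$\mu:=\mtil(\theta h)^2/|\dom|=8(1+\beta)\log(2\mtil)$, and tile the plane by
squares of side $\theta h$. Each set $\dom\cap D(\bx,h)$ contains a tile, and
at most $\mtil/\mu\le\mtil$ tiles lie in $\dom$. The number of points in such
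a tile is binomial with mean $\mu$. By Chernoff's bound
\cite[Theorem~4.5]{mu}, it is below $\mu/2$ with probability at most
$e^{-\mu/8}\le\mtil^{-1-\beta}$. So, with probability at least
$1-\mtil^{-\beta}$, all these tiles contain at least
$\mu/2=\frac{\theta^2}{2|\dom|}\mtil h^2$ points.
\end{proof}

\subsection{Main a priori bound}\label{sec:main}

We can now prove \cite[Theorem~4.5]{singh-cd}.

\begin{theorem}\label{thm:main}
Let $\dom$ and the coefficients be as in Section~\ref{sec:pde}, and let $X$
and $Z$ be as in Section~\ref{sec:collocation}. Let $\gamma\in(1,2]$,
$\bar s>2/\gamma$, $\norm{f}_B\le1$ and $\norm{g}_{\Tr(B)}\le1$. Then, for
every $\eps>0$ and every $v\in H^1(\dom)$ with $\Delta v\in C(\bar\dom)$ and
$\norm{v}_U<\infty$,
\begin{equation}\label{eq:main}
 \norm{u-v}_{H^1(\dom)}\le C(1+\eps^{-1})\,\frac{\gamma}{\gamma-1}
 \Bigl[\Lgam(v)^{1/2}+(1+\norm{v}_U)\bigl(\mtil^{-\alpha_\gamma}+m^{-\bar s+1}\bigr)\Bigr],
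\end{equation}
where
$\alpha_\gamma=\min\bigl(\frac{\bar s}2-(\frac1\gamma-\frac12)_+,\frac1{2\gamma}\bigr)$.
For grid points this always holds. For random points it holds on an event of
probability at least $1-\mtil^{-\beta}$ that does not depend on $v$, $f$, $g$
or $\eps$. If $\bar s>2$, then $C$ is independent of $\gamma$.
\end{theorem}

\begin{proof}
Take $h$ and $\lambda$ from Lemma~\ref{lem:dense}. The norms
$\norm{f-\Lop v}_B$ and $\norm{g-v}_{\Tr(B)}$ are at most $1+\norm{v}_U$, so
Propositions~\ref{prop:stability}, \ref{prop:boundary}
and~\ref{prop:interior} give
\begin{equation}\label{eq:sharper}
 \norm{u-v}_{H^1(\dom)}\le C(1+\eps^{-1})
 \Bigl[\sqrt q\,\Lgam(v)^{1/2}+(1+\norm{v}_U)\bigl(\sqrt q\,h+m^{-\sigma}\bigr)\Bigr].
\end{equation}
Since $\log(2\mtil)\le2q\,\mtil^{1/q}$ and $1-1/q=1/\gamma$, for either type
of points
\[
 \sqrt q\,h\le Cq\,\mtil^{-1/(2\gamma)}.
\]
Since $m\ge\sqrt{\mtil}/2$,
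\[
 m^{-\sigma}\le m^{-\bar s+1}+m^{-1/\gamma}\le m^{-\bar s+1}+2\mtil^{-1/(2\gamma)}.
\]
As $\alpha_\gamma\le1/(2\gamma)$ and $q=\gamma/(\gamma-1)$, we obtain
\eqref{eq:main}. If $\bar s>2$, the constants in (F2), (F4) and (F5) do not
depend on $\gamma$, and the geometric series in \eqref{eq:blocks} is
uniformly bounded because $\sigma\ge\frac12$. All other constants are bounded
uniformly for $\gamma\in(1,2]$.
\end{proof}

\begin{remark}[Reading the statement]
The normalisation of the data is not displayed in
\cite[Theorem~4.5]{singh-cd}, but it is used in Step~3 of the proof there.
The assumption made there that $v$ itself lies in the unit ball of $B$ is not
needed. For random points an exceptional event cannot be avoided: if all
points miss a fixed disc, then $v=0$ has zero loss for $g=0$ and any $f$
supported in that disc. Because our event does not depend on $v$, the theorem
applies to a network trained on $X$. For $\bar s>2$ and the choice
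$\gamma=1+1/\log\mtil$, $\mtil\ge3$, the prefactor is
$C(1+\eps^{-1})(1+\log\mtil)$ with $C$ independent of $\mtil$.
\end{remark}

\begin{remark}[The boundary class]
One might instead take $\Tr(B)$ to mean the traces of
$B^{\bar s}_\gamma(L^\gamma(\dom))$. That space embeds in
$B^{1+\bar s-2/\gamma}_\infty(L^2(\dom))$, so our proof applies with
$\sigma=\min(\bar s-2/\gamma,1/\gamma)$. It gives \eqref{eq:main} if
$\gamma=2$ or $\bar s\ge3/\gamma$. In the remaining range, \eqref{eq:main}
would be false under that reading. Indeed, take $f=v=0$, and let $g$ be the
trace of a smooth bump centred midway between two nodes, whose radius and
height are small multiples of $1/m$ and $m^{-(\bar s-2/\gamma)}$. By scaling,
the bump lies in the unit ball of $B$. The loss vanishes, while
$\norm{u}_{H^1}\ge C^{-1}\norm{g}_{H^{1/2}}\ge C^{-1}m^{-(\bar s-2/\gamma)}$.
So the $L^2$-based class of \cite[Theorem~4.1]{singh-cd} is the appropriate
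one.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

The proof gives slightly more than \eqref{eq:main}. In \eqref{eq:sharper} the
loss carries the factor $\sqrt{\gamma/(\gamma-1)}$ in place of
$\gamma/(\gamma-1)$. On a grid the interior remainder is of order
$\mtil^{-1/2}$ for every $\gamma$, so the cut-cell floor $1/(2\gamma)$ of
\cite{singh-cd} does not limit the one-sided estimate that the error bound
requires. We have not reproved the two-sided comparisons of
\cite{singh-ell,singh-cd}, since their reverse inequalities play no part in
the theorem.

The relation $m=\lfloor\sqrt{\mtil}\rfloor$, which is part of the hypotheses
in \cite{singh-cd}, enters only in passing from \eqref{eq:sharper} to
\eqref{eq:main}. It lets us work with $\sigma<1$, where a $C^2$ boundary
suffices for the trace theorem. Steps~2 and~3 of
Proposition~\ref{prop:boundary} do not involve $\sigma$. They give the rate
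$m^{-\sigma}$ for any $\sigma>0$ for which \eqref{eq:blocks} holds, and in
particular for $\sigma=\bar s-1$ when the boundary is smooth.

\end{document}
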